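# Where Flow-Reversed Action Anchors Land: Mode Junctions and a Majority Rule for the Nearest Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow reversal turns a coarse reference action into a noise anchor for a frozen flow-matching policy. It is usually described as a way to find a nearby action mode, which small Gaussian particles then refine. We determine what it computes for a policy with finitely many sharp modes as the number of Euler steps grows. For almost every reference, the decision-relevant part of the anchor converges to one of finitely many *junctions*, each lying on the closures of the decoding cells of an explicit set of modes. Particles reach every mode in that set with probability at least polynomial in their scale. The exponent depends on neither the latent dimension nor the mode probabilities. The set need not contain the mode nearest to the reference. For equidistant modes, the nearest mode is lost unless it holds a **majority** of the barycentric weight of the reference's projection onto their convex hull. This already happens with ten steps, and further steps do not cure it. For $N$ equidistant modes, merging the first $N-1$ reversal steps into one removes the loss, and merging fewer does not.

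## 1 Introduction

A frozen flow-matching policy can be steered through its initial noise (Wagenmaker et al., 2025). Flow reversal steering obtains that noise by integrating the flow backward from a rough reference action (Tang et al., 2026). AnchorQ applies this to a fixed library of references, draws Gaussian particles around the resulting anchors, and executes a value-tilted barycenter of the particles (Qi et al., 2026).

Two features of this construction lack an explanation. First, an exact inverse would reproduce the reference, so whatever the policy contributes to an anchor's action comes from integration error. Second, AnchorQ succeeds with at most 32 small particles per anchor in hundreds of dimensions, although its coverage guarantee asks for exponentially many. Its analysis takes the anchors as given and leaves their support gap as an unknown.

We therefore ask: *where does a flow-reversed anchor lie relative to the decoder's decision boundaries, and which modes can its particles reach?* We find that **reversal drives anchors onto those boundaries**. This explains how very small particles can change the decoded behavior. It also exposes a defect, because the boundary that reversal selects can separate two modes, neither of which is nearest to the reference.

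**Contributions.**

- **The limit of flow reversal.** For any finite set of modes in general position, we identify the junction on which almost every anchor lands, and list exactly the junctions that occur (Theorem 1).
- **Dimension-free particle guarantees.** We find the limiting law of a decoded particle, bound the probability of each mode of the junction, and analyze the executed barycenter at a two-mode junction (Theorem 2).
- **A majority rule and its repair.** For equidistant modes, we give sharp thresholds for losing the nearest mode, the exact number of steps to merge, and the limiting support gap (Theorem 3 and Corollary 1).

## 2 Related Work

**Inversion of generative flows.** Tang et al. (2026) observe that integration error pulls references toward the policy's behaviors. Lu et al. (2026) instead invert each Euler step by fixed-point iteration. Zhang et al. (2025) relate poor reconstruction to local expansion of the decoder. Staniszewski et al. (2024) trace inversion artifacts to the first few steps and replace those steps by forward noising, which is close in spirit to our repair. To our knowledge, no earlier result identifies the limit of Euler reversal for an off-support reference, or the modes reachable from it.

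**Flows toward finitely many modes.** The closest work is Pierret et al. (2026). They study the decoding cells of the exact flow, prove a late-time capture property, and show that the exact inverse of a *mode* converges. We treat almost every reference and the discrete solver, whose first steps affect the limit. The small-noise denoiser is known to approximate nearest-point projection (Permenter and Yuan, 2024; Wan et al., 2025). Ashiq et al. (2026) and the preprint *Off-Support Geometry of Few-Step Diffusion and Flow Matching* study samples that end between modes. These two works concern generation, whereas we study inversion.

**Distance flows and load balancing.** The walk in Section 3.2 discretizes the flow away from the nearest point (Giesen and John, 2003; Lieutier, 2004). For equidistant modes it becomes greedy list scheduling (Graham, 1969).

## 3 Flow Reversal for a Multimodal Policy

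We first specify the model, then define the walk that governs reversal, and then state the results. Proofs are in the appendices.

### 3.1 Policy, decoder, and anchors

Fix a state. Let the action law be $\mu=\sum_{i=1}^N w_i\delta_{x_i}$, with $N\ge2$ distinct modes $x_i\in\mathbb R^d$ and weights $w_i>0$. For independent $X\sim\mu$ and $Z\sim\mathcal N(0,I)$, the flow-matching velocity (Lipman et al., 2023) is

$$
v_t(x)=\frac{\mathbb E[X\mid tX+(1-t)Z=x]-x}{1-t},\qquad t<1. \tag{1}
$$

We set $v_1(x)=x$, which is its value for every Gaussian smoothing of $\mu$. On the grid $t_k=1-k/K$, decoding and reversal are

$$
\begin{aligned}
a^K&=z,& a^{k-1}&=a^k+v_{t_k}(a^k)/K,& \mathrm{Dec}_K(z)&:=a^0,\\
a^0&=a,& a^{k+1}&=a^k-v_{t_k}(a^k)/K,& z_K(a)&:=a^K.
\end{aligned}
$$

These are the schemes of Tang et al. (2026). We also allow the first $n$ reversal steps to be merged into the single Euler step $a^n=t_na$. The integer $n$ is fixed, and standard reversal has $n=1$. A *particle* is $z_K(a)+\sigma\xi$ with $\xi\sim\mathcal N(0,I)$.

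For $F\subseteq[N]$, write $x_F=\{x_i:i\in F\}$.

**Assumption 1 (General position).** Whenever a point of $\operatorname{conv}x_F$ is equidistant from all of $x_F$, the set $x_F$ is affinely independent and the point lies in the relative interior of its hull.

This holds for Lebesgue-almost every configuration, and for equidistant modes.

**Assumption 2 (Accurate denoiser).** The policy may replace the conditional mean in (1) by any measurable function within $\varepsilon_K$ of it at the queried points, where $\varepsilon_K\to0$.

This includes Gaussian mixtures whose components have width $o(1/K)$ (Lemma 4). Both assumptions hold throughout.

### 3.2 The repulsion walk and its traps

The *repulsion walk* of a reference $a$ is

$$
y_n=a,\qquad y_{k+1}=y_k+\frac{y_k-x_{i_k}}{k},\qquad i_k\in\arg\min_i|y_k-x_i|. \tag{2}
$$

Let $F(a)$ be the set of indices chosen infinitely often. It does not depend on the weights.

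For nonempty $F$, let $V_F$ be the direction space of $\operatorname{aff}x_F$, and let $P_F$ be the orthogonal projection onto it. Put $G_F=\{j:x_j\in\operatorname{aff}x_F\}$.

**Definition 1 (Trap).** The set $F$ is a *trap* if:

1. $x_F$ is a simplex whose circumcenter $c_F$ lies in its relative interior;
2. $\operatorname{conv}x_{G_F}$ is a face of the hull of all modes, possibly the whole hull;
3. every mode in $G_F\setminus F$ is strictly farther from $c_F$ than the modes in $F$.

For affinely independent modes, $G_F=F$, and the traps are the faces that contain their circumcenter in their relative interior.

The *reduced flow* of a trap is the exact flow on $V_F$ whose target is $\mu$ conditioned on $G_F$ and translated by $-c_F$. Its *cell* $\Gamma_i\subseteq V_F$, for $i\in G_F$, is the set of initial noises that flow to mode $i$.

### 3.3 Anchors land on junctions between modes

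**Anchor Collapse: References have finitely many destinations.**

**Theorem 1 (Limit of flow reversal).** Each trap $F$ has a point $z_F\in V_F$ such that the following hold.

*a.* **Traps.** For almost every $a$, the set $F=F(a)$ is a trap, and $y_k/k$ converges to a vector $u\perp V_F$. Every trap arises from a set of references of positive measure.

*b.* **Collapse.** For almost every $a$, as $K\to\infty$,
$$z_K(a)=Ku+o(K)\qquad\text{and}\qquad P_Fz_K(a)\to z_F .$$

*c.* **Junction.** The point $z_F$ lies in the closure of $\Gamma_i$ for every $i\in F$.

The component $Ku$ rules out the modes outside $G_F$. The component in $V_F$ decides among the rest, and it retains no information about the reference beyond $F$. When $|F|\ge2$, a positive-measure set of references is therefore sent to a single point on a decision boundary.

**Particle Refinement: Small perturbations switch modes.** For a trap with $r=|F|-1\ge1$, let $\bar\pi$ be the barycentric coordinates of $c_F$. Let $\chi_1\ge\dots\ge\chi_r>0$ be the eigenvalues on $V_F$ of
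$$\Sigma_F=\sum_{i\in F}\bar\pi_i(x_i-c_F)(x_i-c_F)^\top ,$$
and set $\kappa_F=\sum_{j=1}^r(\chi_j/\chi_r-1)$. This exponent is zero for every edge and every regular simplex.

**Theorem 2 (What particles decode to).** For almost every $a$, with $F=F(a)$, the following hold.

*a.* **Limit law.** For each $\sigma>0$, the action $\mathrm{Dec}_K(z_K(a)+\sigma\xi)$ converges almost surely to a mode in $G_F$. The limit is $x_i$ with probability
$$\nu_{F,\sigma}(i)=\mathbb P(z_F+\sigma P_F\xi\in\Gamma_i).$$

*b.* **Coverage.** If $|F|\ge2$ and $\epsilon>0$, then $\nu_{F,\sigma}(i)\ge\sigma^{\kappa_F+\epsilon}$ for every $i\in F$ and all sufficiently small $\sigma$. How small depends only on $\epsilon$ and the reduced target, and not on $d$.

*c.* **Executed barycenter.** Suppose $G_F=F=\{1,2\}$, and let $q$ be continuous with $q(x_1)>q(x_2)$. Let $\tilde z$ be the barycenter of the anchor and $M$ independent particles, with weights proportional to $\exp(\beta\,q(\mathrm{Dec}_K(\cdot)))$. For all $\sigma,\beta>0$,
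$$
\mathbb P\big(\mathrm{Dec}_K(\tilde z)\to x_1\big)\ \ge\ 1-\exp\Big(-\frac{M}{4\pi}\tanh^2\frac{\beta(q(x_1)-q(x_2))}{2}\Big).
$$

By part *b*, in the limit $\sigma^{-\kappa_F-\epsilon}\log(|F|/\delta)$ particles expose all of $F$ with probability at least $1-\delta$. In contrast, a prior draw lies almost surely inside an open cell, so sufficiently small perturbations of it change nothing. The bound in part *c* does not involve $w_1$, so it applies however rare the better mode is.

**Majority Rule: The nearest mode can be lost.** Suppose all pairs of modes are at the same distance, as orthogonal modes of equal norm are. Let $p$ be the barycentric coordinates of the Euclidean projection of $a$ onto their hull. Label the modes so that $x_1$ is nearest to $a$.

**Theorem 3 (Majority rule and repair).** For equidistant modes, the following hold for almost every $a$, with $F=F(a)$.

*a.* **Exclusion.** There is $c>0$ such that, for any $\rho_K=o(K)$ and all large $K$,
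$$\sup_{|z-z_K(a)|\le\rho_K}\operatorname{dist}\big(\mathrm{Dec}_K(z),\operatorname{conv}x_F\big)\le\varepsilon_K+e^{-cK^2}.$$

*b.* **Size.** We have $F\subseteq\operatorname{supp}p$, and $|F|\ge2$ unless $p_1=1$.

*c.* **Majority rule.** For standard reversal,
$$p_1<\tfrac12\ \Longrightarrow\ 1\notin F,\qquad\qquad p_1>1-\tfrac1{N-1}\ \Longrightarrow\ 1\in F.$$
For $N\ge3$, neither threshold can be improved.

*d.* **Repair.** If $n\ge N-1$, then $F=\operatorname{supp}p$. If $n\le N-2$, a positive-measure set of references loses its nearest mode.

For three modes the two thresholds coincide. For $N$ modes, a reference drawn uniformly from their hull keeps its nearest mode with probability at most $\mathbb P(\max_ip_i\ge\frac12)=N2^{1-N}$.

The cause is that the first step of (2) doubles the distance from the nearest mode, whatever the value of $K$. The remaining steps may be too short to undo this overshoot.

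The theorem also determines the support gap of Qi et al. (2026). Consider one decision with reward $q$ and a library $a_1,\dots,a_C$. The gap $\Delta_\rho$ is the supremum of $q\circ\mathrm{Dec}_K$ over all latents, minus its supremum over the radius-$\rho$ balls around the anchors.

**Corollary 1 (A flat bias–complexity frontier).** Let the modes be equidistant, the denoiser exact, and $q:\mathbb R^d\to\mathbb R$ convex. For almost every library, and all radii with $\inf_K\rho_K>0$ and $\rho_K=o(K)$,
$$
\Delta_{\rho_K}\ \to\ \max_{i\in[N]}q(x_i)-\max_{i\in F(a_1)\cup\dots\cup F(a_C)}q(x_i).
$$

Thus an arbitrarily small fixed radius already obtains everything that a radius $o(K)$ can.

## 4 A Ten-Step Example

The loss of the nearest mode does not require large $K$. Let $\alpha=\alpha(a)$ be the affine coordinates of the orthogonal projection of $a$ onto the affine hull of the modes. Let $\Phi$ be the standard normal distribution function.

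**Proposition 1 (Loss at finite $K$).** Take equally weighted modes at mutual distance $D$, the exact denoiser, $n=1$, and $K\ge2$. Define
$$
\pi^\circ=\Big(\sum_j e^{-(K-1)^2D^2(\alpha_1-\alpha_j)/2}\Big)^{-1},\qquad
\mathsf g=\frac{D^2}{2}\Big(\frac{K\pi^\circ}{2}-(K-1)p_1\Big).
$$
If $\mathsf g>0$, then $\mathrm{Dec}_K(z_K(a))$ has barycentric weight at most $e^{-(K-1)\mathsf g}$ on $x_1$. A decoded particle has $x_1$ as a nearest mode with probability at most $\Phi(-\mathsf g/(\sigma D))$.

Take the three standard basis vectors as modes, and $a=(0.40,0.32,0.28)$. Use $K=10$ and $\sigma=0.3$, both of which appear in AnchorQ's experiments. Then $\pi^\circ>0.998$ and $\mathsf g>1.39$.

The round trip puts weight below $10^{-5}$ on the nearest mode. A cloud of 32 particles finds that mode with probability below $2\%$, whereas a single prior draw finds it with probability $1/3$.

## 5 Conclusion

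For a policy with sharp modes, flow reversal selects a trap and places the anchor at its junction. Small particles then choose among the modes that meet there, at a cost independent of the latent dimension. The first Euler steps decide which trap is selected, and they can discard the mode that the reference most resembles.

**Limitations and future work.** We assume that the denoiser is accurate off the support, which a trained network need not be, and we have not tested the repair on a robot. Our limit concerns modes narrower than one time step. For modes of fixed width, the round trip tends to the identity as $K\to\infty$. Widths of order $1/K$, and sharp thresholds for unequal distances between modes, remain open.

## Appendix A. Rescaled Dynamics

Let $D$ and $D_0$ be the largest and smallest distances between distinct modes. Put $w_{\min}=\min_iw_i$ and $W=\log(1/w_{\min})$.

Use the standard variables $\lambda=t/(1-t)$ and $\zeta=x/(1-t)$. The conditional mean in (1) becomes $m_\lambda(\zeta)=\sum_i\pi_ix_i$, where
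$$
\pi_i\propto w_i e^{\lambda\varphi_i},\qquad \varphi_i=\langle\zeta,x_i\rangle-\tfrac\lambda2|x_i|^2 .
$$
The flow is $d\zeta/d\lambda=m_\lambda(\zeta)$, and substitution shows that an Euler step in $t$ is exactly an Euler step in $\lambda$. The nodes and step lengths are
$$
\lambda_k=\frac Kk-1,\qquad \delta_k=\lambda_k-\lambda_{k+1}=\frac{K}{k(k+1)} .
$$
The mesh is $O(1/K)$ on every bounded $\lambda$-interval.

Write $\hat m$ for the denoiser actually used. Reversal is
$$
\zeta_n=\lambda_na,\qquad \zeta_{k+1}=\zeta_k-\delta_k\hat m_{\lambda_k}(\zeta_k),\qquad z_K(a)=\zeta_K. \tag{3}
$$
Decoding takes forward Euler steps from $\lambda=0$ to $\lambda_1=K-1$, and then outputs $\hat m_{\lambda_1}(\zeta)$. A forward step of length $\delta$ changes $\varphi_i-\varphi_j$ by
$$
\tfrac\delta2\big(|\hat m-x_j|^2-|\hat m-x_i|^2\big). \tag{4}
$$

**Coordinates at a trap.** Translating the modes and the reference by $-c$ replaces $\zeta$ by $\zeta-\lambda c$, so it leaves latents unchanged. Whenever a trap $F$ is fixed, we take $c_F=0$ and drop the subscripts on $V,P,G$. Then:

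- $|x_i|\le D$ for all $i$, and $x_G\subset V$;
- $|x_i|=R$ on $F$, where $R$ is the circumradius, and $|x_j|>R$ on $G\setminus F$;
- some $h\in(0,D]$ satisfies $\max_{i\in F}\langle g,x_i\rangle\ge h|g|$ for all $g\in V$.

Let $m^G_\lambda$ be the posterior mean restricted to $G$. It depends on $\zeta$ only through $P\zeta$. Let $\Psi_\lambda:V\to V$ be its flow from time $0$ to time $\lambda$. This is the reduced flow.

### A.1 Technical lemmas

**Lemma 1 (Expansion and drift).** For $g,g'\in V$ and $\lambda>0$,
$$
|\Psi_\lambda(g)-\Psi_\lambda(g')|\ge|g-g'|,\qquad \langle g,m^G_\lambda(g)\rangle\ge h|g|-W/\lambda .
$$

*Proof.* The field $m_\lambda^G$ is the gradient of the convex function
$$\psi(g)=\lambda^{-1}\log\sum_{i\in G}w_i\exp\big(\lambda\langle g,x_i\rangle-\tfrac{\lambda^2}{2}(|x_i|^2-R^2)\big).$$
It is therefore monotone, which gives the first claim. Also $\psi(0)\le0$ and $\psi(g)\ge h|g|-W/\lambda$. The second claim follows from $\langle g,\nabla\psi(g)\rangle\ge\psi(g)-\psi(0)$. ∎

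Put $A=\log\frac{4D}{D_0w_{\min}}$. Call $(\lambda,\zeta)$ *committed to $i$* if $\lambda(\varphi_i-\varphi_j)>A$ for every other mode $j$ of the system considered. The next lemma is a version of the capture property of Pierret et al. (2026) that also covers Euler steps.

**Lemma 2 (Commitment).** Consider the reduced flow, or the decoder with $\varepsilon_K\le D_0/4$. A trajectory committed to $i$ at time $\lambda_*>0$ stays committed, and afterward satisfies
$$|m_\lambda-x_i|\le (D/w_{\min})\,e^{-A\lambda/\lambda_*}.$$
The cell $\Gamma_i$ consists of the points whose reduced trajectory commits to $i$. The cells are nonempty, open and disjoint, and they cover almost all of $V$.

*Proof.* We always have $1-\pi_i\le w_{\min}^{-1}\max_{j\ne i}e^{-\lambda(\varphi_i-\varphi_j)}$. At a committed point this gives $|\hat m-x_i|\le D_0/2$. By (4), or its differential form, no gap $\varphi_i-\varphi_j$ decreases. The gaps thus stay above $A/\lambda_*$, which proves the bound.

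A committed reduced trajectory therefore has $\zeta/\lambda\to x_i$. Conversely, $\zeta/\lambda\to x_i$ makes all these gaps diverge. This identifies the cells and shows that they are open and disjoint.

Finally, the flow has the marginals of the interpolation. So $\Psi_\lambda$ sends the standard Gaussian on $V$ to the law of $\lambda X+PZ$ given $X\in x_G$. On $X=x_i$, this point is committed to $i$ with probability tending to one. Hence $\Gamma_i$ has Gaussian measure at least $w_i/\sum_{j\in G}w_j$, and these numbers sum to one. ∎

Say that $u\in V^\perp$ *exposes* $G$ if $\arg\max_i\langle u,x_i\rangle=G$. For such $u$, fix $\gamma>0$ with $\langle u,x_i-x_j\rangle\ge3\gamma$ for all $i\in G$ and $j\notin G$. At any node where $\varphi_i-\varphi_j\ge\gamma K$ for all these pairs,
$$
|P\hat m_{\lambda_k}(\zeta)-m^G_{\lambda_k}(P\zeta)|\le\varepsilon_K+(D/w_{\min})\,e^{-\gamma K\lambda_k}. \tag{5}
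$$
Since $K\lambda_k\ge K-k$, these errors, weighted by step length, sum to $o(1)$ on a bounded $\lambda$-interval. The field $m^G$ is smooth and bounded. By the discrete Grönwall inequality, the projected Euler iterates therefore follow the reduced flow up to $o(1)$ on such an interval, in either direction. We call this *tracking*.

**Lemma 3 (Limit of the decoder).** Let $u$ expose $G$. If $z^{(K)}=Ku+o(K)$ and $Pz^{(K)}\to g\in\Gamma_i$, then $\mathrm{Dec}_K(z^{(K)})\to x_i$.

*Proof.* Choose $L>0$ at which the reduced trajectory of $g$ is committed to $i$. For $\lambda\le L+1$, the decoder's state is $Ku+o(K)$, so (5) and tracking apply. At the first node beyond $L$, the strict commitment inequalities against $G\setminus\{i\}$ hold for large $K$. Those against modes outside $G$ hold because the gaps are at least $\gamma K$. Now apply Lemma 2 at $\lambda=K-1$. ∎

**Lemma 4 (Narrow Gaussian modes).** If $\varsigma=o(1/K)$, the exact denoiser of $\sum_iw_i\mathcal N(x_i,\varsigma^2I)$ satisfies Assumption 2 for bounded references and latents of norm $O(K)$.

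*Proof.* Put $b=1/(1+\lambda^2\varsigma^2)$, and let $m^{(b)}$ be the mean of the modes under weights proportional to $w_ie^{b\lambda\varphi_i}$. The denoiser equals $m^{(b)}+b\lambda\varsigma^2(\zeta-\lambda m^{(b)})$.

With $l_i=\lambda(\max_j\varphi_j-\varphi_i)$, differentiation gives
$$|\partial_bm^{(b)}|\le D\sum_i(w_i/w_{\min})\,l_ie^{-bl_i}\le D/(bw_{\min}).$$
The total error is therefore $O(K^2\varsigma^2)$ while $|\zeta|=O(K)$. The drift is then bounded and the total time is below $K$, so the iterates remain $O(K)$. ∎

## Appendix B. Collapse of Anchors onto Junctions

### B.1 The itinerary of the walk

We use the following case of Davis et al. (2020, Corollary 5.9). Let $f$ be locally Lipschitz and semialgebraic, with Clarke subdifferential $\partial f$. If $b_{k+1}\in b_k-k^{-1}\partial f(b_k)$ and $(b_k)$ is bounded, then every limit point $c$ satisfies $0\in\partial f(c)$.

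**Lemma 5.** For $a$ outside a countable union of hyperplanes, the walk has no ties and $F=F(a)$ is a trap. Moreover $y_k=ku+b_k$, where $b_k\to c_F$ and $u$ exposes $G_F$.

*Proof.* For a fixed finite itinerary, $y_k$ equals $(k/n)a$ plus a constant. Ties thus occur only on countably many hyperplanes.

Dividing (2) by $k+1$ gives $y_{k+1}/(k+1)=y_k/k-x_{i_k}/(k(k+1))$. Hence $y_k=ku+b_k$, where
$$
u=\frac an-\sum_{j\ge n}\frac{x_{i_j}}{j(j+1)},\qquad b_k=k\sum_{j\ge k}\frac{x_{i_j}}{j(j+1)} . \tag{6}
$$
For large $k$, we have $b_k\in\operatorname{conv}x_F$.

Let $G'=\arg\max_i\langle u,x_i\rangle$. Up to terms independent of $i$, the quantity $|y_k-x_i|^2$ equals $|b_k-x_i|^2-2k\langle u,x_i\rangle$. So for large $k$, the index $i_k$ is the mode of $G'$ nearest to $b_k$, and
$$b_{k+1}=b_k-(x_{i_k}-b_k)/k.$$
This is the subgradient method for $f(b)=\max_{i\in G'}(-\frac12|b-x_i|^2)$.

A critical point of $f$ lies in the hull of its nearest modes in $G'$ and is equidistant from them. It is therefore determined by that set of modes, so there are finitely many critical points. The limit set of a bounded sequence with vanishing increments is connected. Hence $b_k$ converges to a point $c\in\operatorname{conv}x_F$.

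Let $F'$ be the set of modes of $G'$ nearest to $c$. By continuity, $F\subseteq F'$. Assumption 1 makes $x_{F'}$ a simplex with $c$ in its relative interior. Thus $F=F'$ and $c=c_F$.

Since $F\subseteq G'$, we have $u\perp V_F$ and $G_F\subseteq G'$. For the reverse inclusion, translate $c_F$ to the origin and put $P^\perp=I-P_F$. By (6),
$$u=P^\perp\Big(\frac an-\sum_{i\notin F}r_ix_i\Big).$$
The $r_i$ are rational, because each mode outside $F$ is chosen finitely often. If some $j\in G'$ lies outside $G_F$, then $P^\perp x_j\ne0$ and $\langle u,P^\perp x_j\rangle=0$. This puts $a$ on a hyperplane determined by $F$, $j$ and the $r_i$.

Off these countably many hyperplanes, $G'=G_F$. This gives condition 2 of Definition 1, and $F'=F$ gives condition 3. ∎

### B.2 Proof of Theorem 1

**Proof of part *a*.** Lemma 5 gives the first assertion. For the second, fix a trap $F$. Choose a nonempty bounded relatively open set $U\subseteq V^\perp$ of vectors that expose $G$ with a common $\gamma$. Choose $\varrho\in(0,h/2]$ so that, for $b\in V$ with $|b|\le\varrho$, the nearest modes to $b$ in $G$ belong to $F$.

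Let $y_k=ku+b$ with $u\in U$ and such a $b$. For large $k$, a nearest mode to $y_k$ lies in $F$ and maximizes $\langle b,x_i\rangle$ there. Then $y_{k+1}=(k+1)u+b'$, with $b'\in V$ and
$$|b'|^2\le|b|^2-h|b|/k+4D^2/k^2 .$$
The right side is convex in $|b|$. For large $k$ it is at most $\varrho^2$ at both $|b|=0$ and $|b|=\varrho$, so $|b'|\le\varrho$.

Thus, at some index $k_1$, a nonempty open set of positions chooses only modes in $F$ forever and keeps $|b_k|\le\varrho$.

This set pulls back to index $n$. Indeed, if $y'$ lies in the open Voronoi cell of $x_i$, then so does $(ky'+x_i)/(k+1)$, and step $k$ sends this point to $y'$. We obtain a nonempty open set of references, almost all of which have $F(a)\subseteq F$ and $|c_{F(a)}|\le\varrho$. Proper faces of $\operatorname{conv}x_F$ are at distance at least $h$ from the origin, so $F(a)=F$.

**Proof of part *b*.** Fix $a$ as in Lemma 5. In (3), write $f_k=\zeta_k-Ku$ and $g_k=P\zeta_k=Pf_k$. Set $B=(4W+8D^2)/h+2D$, and choose
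$$k_0\ge\max\{n,\ 2D^2/\gamma,\ 4B/h\}\qquad\text{with}\qquad |b_{k_0}|<h/4 .$$
All statements below are for sufficiently large $K$. In particular, $|\hat m|\le2D$.

*Step 1: the first steps follow the walk.* For fixed $k$, we have $\delta_k/\lambda_{k+1}\to1/k$. The posterior at $\zeta_k$ is proportional to $w_i\exp(-\frac12\lambda_k^2|\zeta_k/\lambda_k-x_i|^2)$. Since the walk has no ties, induction gives $\zeta_k/\lambda_k\to y_k$. Hence $f_{k_0}/\lambda_{k_0}\to b_{k_0}$, and $|f_{k_0}|\le h\lambda_{k_0}/4$.

*Step 2: modes outside $G$ are suppressed.* For $k\ge k_0$,
$$|f_k|\le|f_{k_0}|+2D\lambda_{k_0}\le3DK/k_0 .$$
As $k_0$ can be arbitrarily large, $z_K(a)=Ku+o(K)$. Moreover, for $i\in G$ and $j\notin G$,
$$\varphi_i-\varphi_j\ge3\gamma K-\tfrac72D^2K/k_0\ge\gamma K.$$
So (5) holds for all $k\ge k_0$.

*Step 3: the tangential part contracts.* Let $k\ge k_0$ and $\lambda_k\ge1$. The error in (5) is at most $h/4$, so Lemma 1 gives
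$$
|g_{k+1}|^2\le|g_k|^2-\delta_k\big(\tfrac32h|g_k|-2W/\lambda_k-4D^2\delta_k\big).
$$
If $h|g_k|\ge4W/\lambda_k+8D^2\delta_k$, the right side is at most $(|g_k|-h\delta_k/2)^2$, and $|g_k|\ge h\delta_k/2$. Otherwise we use $|g_{k+1}|\le|g_k|+2D\delta_k$. In both cases,
$$
|g_{k+1}|\le\max\{|g_k|-h\delta_k/2,\ E_k\},\qquad E_k:=B(1/\lambda_k+\delta_k). \tag{7}
$$

The bound $|g_{k+1}|\le E_k$ holds for some $k\in[k_0,2k_0)$. If it did not, (7) would give $|g_{2k_0}|\le h\lambda_{k_0}/4-hK/(4k_0)<0$.

Once it holds, it persists. Indeed, $\delta_k-\delta_{k+1}=2\delta_{k+1}/k$ and $k\ge4B/h$ imply $E_k-h\delta_{k+1}/2\le E_{k+1}$. Thus $|g_{k+1}|\le E_k$ whenever $k\ge2k_0$ and $\lambda_k\ge1$.

*Step 4: identification of the limit.* Fix $L\ge1$, and let $k$ be the last index with $\lambda_k\ge L$. Then $\lambda_{k+1}\to L$ and $E_k\to B/L$. By tracking on $[0,L]$, the sequence $Pz_K(a)$ is bounded, and each of its limit points $z$ satisfies
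$$
|\Psi_L(z)|\le B/L\qquad\text{for every }L\ge1. \tag{8}
$$
By Lemma 1, any two solutions of (8) are within $2B/L$ of each other for every $L$. So (8) has exactly one solution, which we call $z_F$. Condition (8) does not involve $a$, and the claim follows.

**Proof of part *c*.** For $i\in F$, let $B_i\subset V$ be the closed unit ball centered at $A'x_i$, where $A'D_0^2/2>A+D$. Take $\lambda=L$ and $\zeta=\theta/L$ with $\theta\in B_i$. Then
$$
L(\varphi_i-\varphi_j)=\langle\theta,x_i-x_j\rangle+\tfrac{L^2}{2}(|x_j|^2-R^2).
$$
For $j\in F\setminus\{i\}$, this is at least $A'D_0^2/2-D>A$. For $j\in G\setminus F$, it exceeds $A$ once $L$ is large. Therefore
$$U_L:=\Psi_L^{-1}(B_i/L)\subseteq\Gamma_i .$$
By Lemma 1 and (8), the set $U_L$ lies within $O(1/L)$ of $z_F$. ∎

## Appendix C. Particles at a Junction

This appendix proves Theorem 2.

**Proof of part *a*.** By Lemma 2, the point $z_F+\sigma P\xi$ lies almost surely in a cell. Apply Theorem 1*b* and Lemma 3.

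**Proof of part *b*.** We bound the radius and the volume of the set $U_L$ from Appendix B. Put $T=\lambda^2/2$, $T_*=L^2/2$ and $\theta=\lambda g$. Define
$$\Lambda(\theta)=\log\sum_{j\in F}w_je^{\langle\theta,x_j\rangle}.$$
On $V$, this function is coercive with positive definite Hessian. At its minimizer $\theta^\circ$ the Gibbs weights have mean zero, so they equal $\bar\pi$. Thus $\nabla^2\Lambda(\theta^\circ)=\Sigma_F$, whose trace is $R^2$.

For bounded $\theta$, the modes in $G\setminus F$ have posterior mass $O(e^{-cT})$ for some $c>0$. Hence the reduced flow and its posterior covariance satisfy
$$
\frac{d\theta}{dT}=\nabla\Lambda(\theta)+O(1/T),\qquad \mathrm{Cov}=\nabla^2\Lambda(\theta)+O(e^{-cT}). \tag{9}
$$
In time $T$, the Jacobian of the vector field for $g$ is exactly $\mathrm{Cov}$.

*Step 1: trajectories stay near $\theta^\circ$.* Take a ball $\mathcal B$ about $\theta^\circ$ that contains $B_i$ and $\{|\theta|\le B\}$. On it, $\Lambda$ is $\omega$-strongly convex for some $\omega>0$.

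Fix $\epsilon'\in(0,\chi_r)$. Choose a small $\varrho>0$ and a large $T_0$ such that, for $T\ge T_0$:

- $\mathrm{Cov}\succeq(\chi_r-\epsilon')I$ whenever $|\theta-\theta^\circ|\le\varrho$;
- the first error in (9) is at most $\omega\varrho/2$ on $\mathcal B$.

In reversed time, the derivative of $|\theta-\theta^\circ|$ is then at most $-\omega(|\theta-\theta^\circ|-\varrho/2)$. So a trajectory in $\mathcal B$ at time $T_*$ stays in $\mathcal B$ on $[T_0,T_*]$. It is within $\varrho$ of $\theta^\circ$ on $[T_0,T_*-T_1]$, where $T_1$ is independent of $T_*$. This applies to the trajectories from $U_L$ and, by (8), to the trajectory from $z_F$.

*Step 2: radius.* On $[T_0,T_*-T_1]$, the distance between the $g$-coordinates of two such trajectories grows at exponential rate at least $\chi_r-\epsilon'$. Elsewhere it does not decrease, and at $T_*$ it is $O(1)$. Thus $U_L$ lies within
$$\sigma_L:=C_1e^{-(\chi_r-\epsilon')T_*}$$
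of $z_F$, for a constant $C_1$.

*Step 3: volume.* Along these trajectories, $\operatorname{tr}\mathrm{Cov}\le R^2+O(e^{-cT})$ on $[T_0,T_*]$, and $\operatorname{tr}\mathrm{Cov}\le D^2$ earlier. Liouville's formula gives
$$\operatorname{vol}(U_L)\ge c_1L^{-r}e^{-R^2T_*}.$$

*Step 4: Gaussian mass.* Given a small $\sigma$, choose $L$ with $\sigma_L=\sigma$. The density of $z_F+\sigma P\xi$ on $U_L$ is at least $c_2\sigma^{-r}$. Therefore
$$\nu_{F,\sigma}(i)\ge c_3L^{-r}\sigma^{R^2/(\chi_r-\epsilon')-r}.$$
Now $L=O(\sqrt{\log(1/\sigma)})$ and $\kappa_F=R^2/\chi_r-r$. Taking $\epsilon'$ small proves the claim. All constants are determined by $\epsilon$ and the reduced target.

**Proof of part *c*.** Here $V$ is a line, which we orient toward $x_1$. The commitment regions are half-lines and the flow preserves order. By Theorem 1*c*, it follows that $\Gamma_1=(z_F,\infty)$ and $\Gamma_2=(-\infty,z_F)$.

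Let $Y_1,\dots,Y_M$ be the standard normal coordinates of the perturbations along $V$. Put $\vartheta=\tanh(\beta(q(x_1)-q(x_2))/2)$. By part *a*, the particle weights converge to numbers proportional to $1+\vartheta\operatorname{sign}Y_l$. The anchor has bounded weight and zero displacement.

Hence every limit point of $P\tilde z-z_F$ is a positive multiple of
$$S=\sum_{l=1}^M(Y_l+\vartheta|Y_l|).$$
On $\{S>0\}$, Lemma 3 applied along subsequences gives $\mathrm{Dec}_K(\tilde z)\to x_1$.

The variable $S$ is a $2\sqrt M$-Lipschitz function of $Y$, with mean $\vartheta M\sqrt{2/\pi}$. Gaussian concentration yields $\mathbb P(S\le0)\le e^{-M\vartheta^2/(4\pi)}$. ∎

## Appendix D. Equidistant Modes and the Majority Rule

### D.1 Reversal as list scheduling

For modes at mutual distance $D$ and any point $y$,
$$
|y-x_j|^2-|y-x_i|^2=D^2\big(\alpha_i(y)-\alpha_j(y)\big). \tag{10}
$$
Projection onto a regular simplex has the standard form $p_i=(\alpha_i-\tau)_+$, where $\tau$ makes these coordinates sum to one. For every probability vector $s$,
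$$
H(s):=\max_i(\alpha_i-s_i)\ge\tau, \tag{11}
$$
because $\sum_i(\alpha_i-H(s))_+\le\sum_is_i=1$.

Put $\eta_k=n/(k(k+1))$, so that $\sum_{k\ge n}\eta_k=1$. By (2),
$$\tfrac nk\,\alpha_i(y_k)=\alpha_i-\sum_{n\le j<k:\ i_j=i}\eta_j .$$
Call this the *level* of mode $i$. By (10), step $k$ lowers the highest level by $\eta_k$.

Let $s_i$ be the total amount removed from mode $i$, and write $H=H(s)$. By (6) and (10), the modes with final level $H$ are those maximizing $\langle u,x_i\rangle$. By Lemma 5, these are exactly the modes of $F$, for almost every $a$. Hence (11) gives
$$
0<s_i=\alpha_i-H\le p_i\qquad(i\in F). \tag{12}
$$

**Lemma 6 (Overshoot happens early).** If no mode outside $F$ is ever chosen, then $s=p$ and $F=\operatorname{supp}p$. Otherwise $n<|F|\le N-1$ and $\sum_{i\in F}p_i\ge n/|F|$.

*Proof.* In the first case, (12) gives $s\le p$ coordinatewise. Both vectors sum to one, so they are equal.

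In the second case, let $k\ge n$ be the last step that chooses a mode outside $F$. Let $H_k$ be the highest level just before that step. The chosen mode ends at level $H_k-\eta_k<H$. Each mode of $F$ therefore loses at most $H_k-H<\eta_k$ after step $k$.

Together, the modes of $F$ lose $\sum_{j>k}\eta_j=n/(k+1)=k\eta_k$. Thus $k<|F|$. By (12), $\sum_{i\in F}p_i\ge n/(k+1)\ge n/|F|$. ∎

### D.2 Proof of Theorem 3

**Proof of part *a*.** Fix $i\in F$ and $j\notin F$. By Theorem 1*b*, the gap $\varphi_i-\varphi_j$ starts at least at $2\gamma K$, uniformly over the ball. By (4) and (10), a decoding step of length $\delta$ changes it by at least
$$\delta\big(\tfrac{D^2}{2}(\pi_i-\pi_j)-D\varepsilon_K\big).$$
Steps that start at $\lambda<1$ cost $O(1)$ in total. For $\lambda\ge1$, a gap of at least $\gamma K$ forces $\pi_i\ge\pi_j$, so the later steps cost at most $D\varepsilon_KK$ in total.

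By induction, the gap stays above $\gamma K$. At the last node, $\pi_j\le e^{-\gamma K(K-1)}/w_{\min}$. Summing over $j\notin F$ proves the claim.

**Proof of part *b*.** The inclusion follows from (12). If $|F|=1$, the second case of Lemma 6 is impossible, so $p$ is a vertex.

**Proof of part *c*.** The first step chooses mode 1, so $s_1\ge1/(n+1)$. By (12),
$$p_1<1/(n+1)\ \Longrightarrow\ 1\notin F. \tag{13}$$
If $1\notin F$, the second case of Lemma 6 applies and gives $1-p_1\ge n/(N-1)$. Setting $n=1$ proves both implications.

For sharpness of the first threshold, take references whose projection lies inside an edge, with $p_1$ slightly above $1/2$. They form a set of positive measure. By part *b*, they keep both endpoints.

For the second threshold, take $\alpha=(1-\epsilon,\frac{\epsilon}{N-1},\dots,\frac{\epsilon}{N-1})$ with
$$\frac1{N-1}<\epsilon<\frac{N-1}{N(N-2)} .$$
This interval is nonempty. For each $k\le N-2$, we have $1/k-\epsilon>\epsilon/(N-1)$, so the first $N-2$ steps all choose mode 1. Then $s_1\ge1-1/(N-1)>p_1$.

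These strict inequalities hold on a neighborhood, where (12) gives $1\notin F$ almost everywhere. Now let $\epsilon\downarrow1/(N-1)$.

**Proof of part *d*.** If $n\ge N-1$, only the first case of Lemma 6 is possible. If $n\le N-2$, references near the centroid have $p_1<1/(n+1)$, and (13) applies. ∎

### D.3 The support gap and the finite-step bound

**Proof of Corollary 1.** Decoded actions lie in the hull of the modes, so convexity bounds their reward by $\max_iq(x_i)$. The set $[N]$ is a trap exposed by $u=0$. Lemmas 2 and 3 show that this bound is attained in the limit.

On the ball around $z_K(a_c)$, Theorem 3*a* and convexity bound the reward by $\max_{i\in F}q(x_i)+o(1)$, where $F=F(a_c)$. Conversely, for $i\in F$, Theorem 1*c* gives $g\in\Gamma_i$ with $|g-z_F|<\inf_K\rho_K$. The latent $z_K(a_c)+g-z_F$ lies in the ball, and its decoded action tends to $x_i$ by Lemma 3. ∎

**Proof of Proposition 1.** By (3), we can write $z_K(a)=(K-1)(a-\sum_j\hat s_jx_j)$ for a probability vector $\hat s$. The first step of (3) has length $K/2$ and posterior weight $\pi^\circ$ on mode 1. So $(K-1)\hat s_1\ge K\pi^\circ/2$.

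By (11), some $i$ has $\alpha_i-\hat s_i\ge\tau$. Since $\alpha_1=\tau+p_1$, identity (10) gives
$$
\langle z_K(a),x_i-x_1\rangle\ge\tfrac{D^2}{2}(K-1)(\hat s_1-p_1)\ge\mathsf g .
$$
The left side is the initial value of $\varphi_i-\varphi_1$ in decoding.

With equal weights, a positive gap implies $\pi_i\ge\pi_1$. By (4) and (10), the gap then never decreases. At the last node, $\pi_1\le\pi_1/\pi_i\le e^{-(K-1)\mathsf g}$.

A particle changes the initial gap by a $\mathcal N(0,\sigma^2D^2)$ variable. If the gap remains positive, the same argument shows that the decoded action is strictly closer to $x_i$ than to $x_1$. This fails with probability at most $\Phi(-\mathsf g/(\sigma D))$. ∎

### D.4 Interpretation and novelty

The change of variables, the subgradient convergence theorem, late-time capture and list scheduling are known tools. The new observation is that Euler reversal on a uniform grid splits into two phases. The early phase never becomes continuous: it is the walk (2), and it selects the trap. The late phase contracts all tangential information to the single point $z_F$. The majority rule comes from the first phase, and the dimension-free particle guarantee comes from the second.
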